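# Linear time algorithms for the multicut and multiflow problems in rooted trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamir (Top 16:114–125, 2008) solved the integer multicut and multiflow problems on a rooted tree with $n$ nodes and $K$ commodities, each routed from a node to one of its descendants, in $O(K+n+\min(K,n)\log n)$ time. For the multiflow problem with upper bounds on the commodities he obtained $O(n+K\log n)$, and asked whether this is best possible. We solve all three problems, as well as the multicut problem with penalties, deterministically in $O(n+K)$ time. The model is a word RAM on which capacities and bounds are added, subtracted and compared at unit cost. The algorithm computes the same flow as Kolen's greedy algorithm, but it moves the commodities through the tree in sorted groups, so that the only superlinear term in its cost is charged to the leaves. Two preliminary rounds make the number of leaves small.

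**Keywords** Integral multiflows · Multicuts · Rooted trees · Greedy matrices · Linear time algorithms

**Mathematics Subject Classification** 90C27 · 90C10 · 68W40

## 1 Introduction

Let $T=(V,E)$ be a tree on $n\ge 2$ nodes whose edges are directed away from a root. Every edge $e$ has a nonnegative integer capacity $u_e$. There are $K$ commodities. Commodity $k$ has a source $s_k$ and a sink $t_k$, where $s_k$ is a proper ancestor of $t_k$, and $p_k$ denotes the edge set of the path between them. Different commodities may have the same path. The *integral multiflow problem* is

$$\max\Big\{\sum_{k=1}^K f_k:\ \sum_{k:\,e\in p_k}f_k\le u_e\ \ \forall e\in E,\quad f\in\mathbb N^K\Big\},\tag{1}$$

and the *multicut problem* is

$$\min\Big\{\sum_{e\in E}u_ex_e:\ \sum_{e\in p_k}x_e\ge1\ \ \forall k,\quad x\in\{0,1\}^E\Big\}.\tag{2}$$

Given nonnegative integers $b_1,\dots,b_K$, we also consider the *bounded multiflow problem*

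$$\max\Big\{\sum_{k=1}^K f_k:\ \sum_{k:\,e\in p_k}f_k\le u_e\ \ \forall e\in E,\quad f\le b,\quad f\in\mathbb N^K\Big\}\tag{3}$$

and its dual, the *multicut problem with penalties*

$$\min\Big\{\sum_{e\in E}u_ex_e+\sum_{k=1}^Kb_ky_k:\ y_k+\sum_{e\in p_k}x_e\ge1\ \ \forall k,\quad x\in\{0,1\}^E,\ y\in\{0,1\}^K\Big\}.\tag{4}$$

On undirected trees the multicut and integral multiflow problems are NP-hard (Garg et al. 1997). On rooted trees the constraint matrix is totally balanced, and the greedy algorithm of Kolen (1982) applies; see also Hoffman et al. (1985). Costa et al. (2003) solved (1) and (2) greedily in $O(\min(Kn,n^2))$ time. Tamir (2008) used dynamic trees to solve (1) and (2) in $O(K+n+\min(K,n)\log n)$ time, and (3) in $O(n+K\log n)$ time. These are the best stated bounds that we know of. The logarithmic factor can be made doubly logarithmic by means of the meldable priority queues of Mendelson et al. (2006), as we indicate in Sect. 3.4.

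Linear time was known for (2) when $T$ is a path (Hassin and Tamir 1991). Xiao and Nagamochi (2016) gave a linear time algorithm for a different problem on undirected trees, in which every two terminals form a commodity.

In this paper we solve (1)–(4) deterministically in $O(n+K)$ time (Theorems 3.1 and 4.1). This is the size of the input, so the bound is optimal. For (1) and (2) the gain over Tamir's bound is largest when $K=\Theta(n)$, where the time drops from $O(n\log n)$ to $O(n)$. For (3) we gain a factor of $\log n$ for all $K\ge n$. We also permute the constraint matrix into greedy form in $O(n+K)$ time, instead of $O(n+K\log K)$. Thus neither of the two bounds whose optimality was left open in Tamir (2008, Sect. 5.3) is optimal.

All our bounds refer to a word RAM with words of $\Omega(\log(n+K))$ bits. Capacities and upper bounds are only added, subtracted and compared, and each such operation counts as one step. We make no assumption on their magnitude. Bit operations and table lookups are applied only to indices and small sets of indices. Logarithms are to base 2.

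The main step is an algorithm that solves (3) on a tree with $\ell$ leaves in $O(n+K+\ell\log^3(n+K))$ time. It removes the tree one path at a time. A commodity may cross logarithmically many of these paths, so we cannot afford to examine it on each of them. Instead we keep the commodities in at most $\ell$ sorted arrays. A path can only shorten an array at its two ends, and we determine all these changes together by a monotone search.

Several of our tools are standard. The use of set union in Lemma 3.1 is the familiar device for scheduling with deadlines (Gabow and Tarjan 1985), which Hochbaum (1994) applied to nested resource constraints. The search in Lemma 3.3 is the usual divide and conquer for row minima of a monotone matrix (see Aggarwal et al. 1987). We also use heavy paths (Sleator and Tarjan 1983), and we treat small subtrees separately, as in Gabow and Tarjan (1985) and Alstrup et al. (1998).

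Section 2 describes the greedy flow and a reduction that preserves it. Section 3 computes this flow in linear time. Section 4 derives a multicut from it and proves that both are optimal. Section 5 discusses related problems.

## 2 Greedy matrices and greedy flows

We write $d(v)$ for the depth of a node $v$, $T_v$ for the subtree rooted at $v$, and $e_v$ for the edge entering $v$. The numbering of the commodities is *admissible* if

$$d(s_1)\ge d(s_2)\ge\dots\ge d(s_K).$$

Bucket sorting gives such a numbering in $O(n+K)$ time. From now on an *instance* consists of a rooted tree with capacities and an admissibly numbered list of commodities with bounds. Its *size* is the number of nodes plus the number of commodities.

### 2.1 Greedy form and the greedy flow

**Lemma 2.1** *If $j<k$ and $e\in p_j\cap p_k$, then every edge of $p_j$ above $e$ belongs to $p_k$.*

*Proof* Both sources lie on the path from the root to $e$, and $d(s_k)\le d(s_j)$. □

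A $\{0,1\}$ matrix is in *greedy form* if it has no submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Tamir (2008) reaches this form through a lexical ordering of the columns. A coarser ordering is enough.

**Theorem 2.1** *Row and column permutations that put the edge-path incidence matrix into greedy form can be found in $O(n+K)$ time.*

*Proof* Order the columns admissibly, and order the rows $e_v$ by nonincreasing $d(v)$. Suppose that row $e$ precedes row $e'$, that $j<k$, and that $e\in p_j\cap p_k$ and $e'\in p_j$. Then $e'$ is above $e$, so $e'\in p_k$ by Lemma 2.1. □

The *greedy flow* $g$ of an instance is defined by

$$g_k=\min\Big\{b_k,\ \min_{e\in p_k}\Big(u_e-\sum_{j<k:\,e\in p_j}g_j\Big)\Big\},\qquad k=1,\dots,K.\tag{5}$$

We refer to the computation of $g_k$ as *step $k$*. The *residual capacity* of an edge is its capacity minus the flow routed through it so far, and the edge is *saturated* if this is zero. If $g_k<b_k$, then some edge of $p_k$ is saturated after step $k$.

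**Lemma 2.2** *Let $F$ be a set of commodities. Delete them, and subtract their flows $g_k$, $k\in F$, from the capacities along their paths. The greedy flow of the resulting instance is $(g_k)_{k\notin F}$.*

*Proof* The greedy flow of any instance is its lexicographically largest feasible vector, with coordinates compared in the order $1,2,\dots$. The vector $(g_k)_{k\notin F}$ is feasible in the new instance. A lexicographically larger feasible vector, combined with $(g_k)_{k\in F}$, would be feasible in the original instance and larger than $g$. □

### 2.2 Pruning a branch

Let $v$ be a node with parent $w$. The *branch* $B_v$ consists of $T_v$ together with $e_v$ and $w$. Let $I_v$ be the set of commodities whose sink is in $T_v$. No other commodity uses an edge of $B_v$. A commodity $k\in I_v$ is *finished* in $B_v$ if $s_k$ is a node of $B_v$, and *continuing* otherwise. Every finished commodity precedes every continuing one.

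The *local instance* at $v$ has the tree $B_v$ and the commodities $I_v$, in their given order, with the source of each continuing commodity moved to $w$. Let $g^v$ be its greedy flow.

To *prune* $B_v$, delete $T_v$ and the finished commodities, and give each continuing commodity $k$ the new sink $w$ and the new bound $g^v_k$. The numbering remains admissible, because no source changes.

**Lemma 2.3** *Let $g'$ be the greedy flow of the pruned instance. Then $g_k=g^v_k$ if $k$ is finished in $B_v$, and $g_k=g'_k$ for all other $k$.*

*Proof* We use induction on $k$. Finished commodities use no edge outside $B_v$. Hence, by the induction hypothesis, the edges outside $B_v$ have the same residual capacities before step $k$ in the original and the pruned instance. This settles the case $k\notin I_v$.

If $k$ is finished, so are all earlier members of $I_v$. The residual capacities in $B_v$ then agree with those of the local instance, and $g_k=g^v_k$.

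Let $k$ be continuing, and let $R$ be the smallest residual capacity, before step $k$, on the part of $p_k$ outside $B_v$. Then $g'_k=\min\{g^v_k,R\}$. If $g_j=g_j^v$ for all earlier $j\in I_v$, the residual capacities in $B_v$ again agree with the local ones, so $g_k=\min\{g^v_k,R\}$ too.

Otherwise some earlier continuing commodity $j$ has $g_j=g'_j<g^v_j$. Since $j$ did not reach its bound in the pruned instance, an edge of $p_j$ above $e_v$ is saturated after step $j$. This edge lies on $p_k$ by Lemma 2.1. Therefore $R=0$ and $g_k=g'_k=0$. □

We can therefore compute $g$ by pruning branches until only the root is left. A commodity whose bound has become zero may be *discarded* at any time. Its flow is zero, and it does not affect the other commodities.

## 3 Computing the multiflow in linear time

### 3.1 Rooted paths

When the tree is a path, we number its edges $1,\dots,h$ from the leaf towards the root. Commodity $k$ uses the edges $i_k,\dots,c_k$, and we call $i_k$ its *position*. Admissibility means that $c_k$ is nondecreasing in $k$.

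We use the following case of the set union theorem of Gabow and Tarjan (1985). Start with the singletons $\{0\},\dots,\{h\}$. An operation either unites the sets containing $i-1$ and $i$, or returns the least element of the set containing $i$. Any $m$ such operations can be performed on-line in $O(h+m)$ time on a word RAM.

**Lemma 3.1** *The greedy flow of $m$ commodities on a rooted path with $h$ edges can be computed in $O(h+m)$ time.*

*Proof* We open the edges in increasing order, so that exactly the edges $1,\dots,c_k$ are open at step $k$. Suppose that $1,\dots,c$ are open. For $1\le i\le c$, let $M_i$ be the smallest residual capacity among the edges $i,\dots,c$, and put $M_0=0$. We store $M_c$ and the differences $\delta_i=M_i-M_{i-1}\ge0$.

The operation $\mathrm{Take}(i,x)$ decreases $\delta_i,\delta_{i-1},\dots,\delta_1$ in this order, exhausting each before passing to the next. It stops when it has removed a total of $x$ or has exhausted all of them. The amount removed is $f=\min\{x,M_i\}$. The prefix sums of $\delta$ change as follows:

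$$M_j\leftarrow M_j-f\quad(j\ge i),\qquad\qquad M_j\leftarrow\min\{M_j,M_i-f\}\quad(j<i).$$

This is exactly the change caused by routing $f$ units through the edges $i,\dots,c$. Hence $\mathrm{Take}(i_k,b_k)$ performs step $k$.

Now consider opening edge $c+1$, whose capacity is $r$. No flow has used it yet, so each $M_j$ must become $\min\{M_j,r\}$, and $M_{c+1}=r$. If $r\ge M_c$, set $\delta_{c+1}=r-M_c$. Otherwise call $\mathrm{Take}(c,M_c-r)$ and set $\delta_{c+1}=0$.

A difference never increases once it has been set. As soon as $\delta_i$ is zero, we unite the sets of $i-1$ and $i$. One find operation then gives the largest index $j\le i$ with $\delta_j>0$, or $0$ if there is none. Every iteration of a call to Take, except the last, reduces a positive difference to zero. There are at most $h+m$ calls, and so $O(h+m)$ operations in all. □

A path instance is *nested* if $c_k=h$ for all $k$. Consider a nested instance with capacities $r_1,\dots,r_h$. We allow its commodities to be numbered by any subset of $\{1,\dots,K\}$. Add a fictitious edge $0$ with $r_0=0$, which is always saturated. For $0\le\tau\le K$, let $z(\tau)$ be the highest edge that is saturated once the commodities $k\le\tau$ have been routed. The function $z$ is nondecreasing. Define

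$$\Phi(\tau,i)=r_i+\sum_{k\le\tau:\ i_k>i}b_k,\qquad 0\le i\le h.$$

**Lemma 3.2** *In a nested instance, $\sum_{k\le\tau}g_k=\min_i\Phi(\tau,i)$, and $z(\tau)$ is the largest index attaining this minimum.*

*Proof* The commodities with $i_k\le i$ are exactly those using edge $i$. Hence $\sum_{k\le\tau}g_k\le\Phi(\tau,i)$ for every $i$, and the inequality is strict if edge $i$ is not saturated. In particular it is strict for $i>z(\tau)$. A commodity $k\le\tau$ with $i_k>z(\tau)$ has no saturated edge on its path, so $g_k=b_k$. Thus equality holds for $i=z(\tau)$. □

The *cutoff* $\kappa(i)$ of a position $i\ge1$ is the least $\tau$ with $z(\tau)\ge i$, or $K+1$ if there is none. By (5),

$$g_k=b_k\ \text{ if }k<\kappa(i_k),\qquad\qquad g_k=0\ \text{ if }k>\kappa(i_k).\tag{6}$$

### 3.2 Bundles of commodities

A *bundle* is a set of commodities with a common sink. It is stored as a contiguous part of an array, sorted by commodity number, together with the prefix sums of the bounds. Its first or last member can be removed in constant time. The total bound of all its members is available in constant time, and that of its members $k\le\tau$ is found by one binary search.

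The running time in the next lemma does not depend on how many members the bundles have, except through binary searches.

**Lemma 3.3** *Consider a nested instance on $h$ edges, with commodity numbers in $\{1,\dots,K\}$, and let $N\ge\max\{K,2\}$. Suppose that its commodities are given as $q$ bundles and one sorted list of $m$ further commodities, called loose. The cutoffs of the positions of all bundles can be computed in $O(h+m+q\log^2N)$ time.*

*Proof* Assume $q\ge1$. Let $\pi_1<\dots<\pi_L$ be the distinct positions of the bundles, and put $\pi_0=0$ and $\pi_{L+1}=h+1$. Split $\{0,\dots,h\}$ into the blocks

$$J_j=\{\pi_j,\dots,\pi_{j+1}-1\},\qquad j=0,\dots,L.$$

Let $Z(\tau)$ be the index of the block containing $z(\tau)$. Then $Z$ is nondecreasing, and $z(\tau)\ge\pi_j$ if and only if $Z(\tau)\ge j$. By Lemma 3.2, $Z(\tau)$ is the largest minimizer of

$$\Psi(\tau,j)=\min_{i\in J_j}\Phi(\tau,i).$$

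Let $W_j(\tau)$ be the total bound of the commodities $k\le\tau$ with $i_k\in J_j$. Then

$$\Psi(\tau,j)=H_j(\tau)+\sum_{j'>j}W_{j'}(\tau),\qquad\text{where}\quad H_j(\tau)=\min_{i\in J_j}\Big(r_i+\sum_{k\le\tau:\ i<i_k<\pi_{j+1}}b_k\Big).\tag{7}$$

Only loose commodities occur in $H_j$, since their positions lie strictly between $\pi_j$ and $\pi_{j+1}$.

We first tabulate $H_j$. Form an auxiliary nested instance on the edges of $J_j$; for $j=0$, edge $0$ is treated as an ordinary edge of capacity zero. Its first commodity is a dummy with position $\pi_j$ and bound $r_{\pi_j}$. The dummy is followed by the loose commodities with $\pi_j<i_k<\pi_{j+1}$, in increasing order.

Apply Lemma 3.2 to this instance. The term belonging to its own fictitious edge equals the term $i=\pi_j$ of $H_j(\tau)$, and the other terms are precisely those of $H_j(\tau)$. So $H_j(\tau)$ is the total greedy flow of the dummy and the commodities $k\le\tau$. We solve all the auxiliary instances by Lemma 3.1 and store the prefix sums of their flows. For each block we also store the prefix sums of the bounds of all its loose commodities. This takes $O(h+m+q)$ time.

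Now $H_j(\tau)$ costs one binary search. If $q_j$ bundles have position $\pi_j$, then $W_j(\tau)$ costs $q_j+1$ binary searches. Note that $q_j\ge1$ for $j\ge1$.

Suppose we know that $j_1\le Z(\tau)\le j_2$, where $j_1<j_2$. Then $Z(\tau)$ is the largest minimizer of $\Psi(\tau,\cdot)$ on this range. The terms $W_{j'}$ with $j'>j_2$ in (7) are common to the whole range and can be omitted. Accumulating the other terms from $j_2$ downwards, we find $Z(\tau)$ in time

$$O\Big(\log N\sum_{j_1<j\le j_2}q_j\Big).\tag{8}$$

Extend $Z$ by $Z(-1)=0$ and $Z(K+1)=L$. It remains nondecreasing, and $\kappa(\pi_j)=\min\{\tau:Z(\tau)\ge j\}$ for $j=1,\dots,L$. We call the following procedure with $(\alpha,\beta)=(-1,K+1)$. In each call $Z(\alpha)$ and $Z(\beta)$ are known.

**The Cutoff Search** $(\alpha,\beta)$:

*Step 1.* If $Z(\alpha)=Z(\beta)$, return.

*Step 2.* If $\beta=\alpha+1$, set $\kappa(\pi_j)=\beta$ for $Z(\alpha)<j\le Z(\beta)$, and return.

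*Step 3.* Let $\tau=\lfloor(\alpha+\beta)/2\rfloor$. Compute $Z(\tau)$ using the range $Z(\alpha)\le Z(\tau)\le Z(\beta)$. Call the procedure on $(\alpha,\tau)$ and on $(\tau,\beta)$.

The procedure is correct because $Z$ is monotone. The recursion has depth $O(\log N)$. At any one depth the ranges $(Z(\alpha),Z(\beta)]$ are disjoint, so by (8) the calls at that depth cost $O(q\log N)$ together. A call that returns in Step 1 is charged to its parent. The total is $O(q\log^2N)$. □

### 3.3 Trees with few leaves

**Lemma 3.4** *The greedy flow of an instance of size $N$ whose tree has $\ell$ leaves can be computed in $O(N+\ell\log^3N)$ time.*

*Proof* For every node other than the root and the leaves, choose a child whose subtree has the most leaves. These choices partition the nonroot nodes into $\ell$ paths, which we call *spines*. We write a spine as $P=(v_1,\dots,v_h)$, where $v_1$ is a leaf and $v_{i+1}$ is the parent of $v_i$. Its edges are $e_{v_1},\dots,e_{v_h}$, and $v_{h+1}$ denotes the parent of $v_h$. On the way to the root, the number of leaves below the current node at least doubles whenever we enter a new spine. So at most $\log\ell$ spines lie above any given one.

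The *home spine* of commodity $k$ is the spine containing the lowest edge of $p_k$. Its *final spine* is the one containing the highest edge of $p_k$. Both refer to the input instance. All the highest edges are found in one depth-first traversal that keeps the current root path in an array indexed by depth. For each spine we list, in increasing order, the commodities for which it is the home spine, and separately those for which it is the final spine. This preprocessing takes $O(N)$ time.

We prune the spines in order of nonincreasing $d(v_h)$. When the turn of $P$ comes, everything hanging from it has been pruned, so the branch $B_{v_h}$ of the current instance is just the path $P$. A commodity with its current sink on $P$ is finished in this branch if and only if $P$ is its final spine.

We maintain the following invariant. A commodity of the current instance whose home spine has not been pruned has its original sink and bound. Every other commodity of the current instance lies in exactly one bundle. That bundle stores its current bound and is attached to its current sink.

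Let $q_P$ be the number of bundles attached to the nodes $v_1,\dots,v_h$. We prune $P$ as follows.

**The Spine Procedure:**

*Step 1.* From the front of each of these bundles, remove the members whose final spine is $P$, and record their positions and bounds. Scan the precomputed list of commodities with final spine $P$, skipping the discarded ones. This gives all finished commodities in increasing order. Compute their flows by Lemma 3.1, output them, and subtract them from the capacities of $P$.

*Step 2.* Declare loose the continuing commodities whose home spine is $P$. Together with the bundles they form a nested instance on the edges of $P$. Compute the cutoffs of the bundles by Lemma 3.3.

*Step 3.* For each bundle, with cutoff $\kappa$, discard the members $k>\kappa$, working from the back. If $\kappa$ itself is a member, remove it from the bundle and declare it loose. Sort these at most $q_P$ new loose commodities and merge them into the loose list.

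*Step 4.* Subtract the bounds of the remaining bundle members from the capacities of the edges of $P$ that they use. Compute the greedy flow of the loose commodities by Lemma 3.1. Make these commodities into one new bundle, with the computed flows as their bounds.

*Step 5.* Attach the nonempty bundles, old and new, to $v_{h+1}$, and delete $v_1,\dots,v_h$.

We check that this prunes $P$. The finished commodities precede the continuing ones. They therefore form an initial segment of each bundle, and Step 1 computes their local flows. The local flows of the continuing commodities are the greedy flow of the nested instance in Step 2. By (6), the members discarded in Step 3 have local flow zero, and the members that stay in a bundle have local flow equal to their bound. By Lemma 2.2, Step 4 computes the local flows of all the remaining commodities.

After Step 5, then, every continuing commodity that was not discarded has sink $v_{h+1}$ and has its local flow as its bound. This is the pruned instance, and the invariant holds. Lemma 2.3 shows that the flows output in Step 1 are those of the greedy flow of the input.

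We now bound the time. The subtraction in Step 1 is done by marking the two ends of each path and taking prefix sums. The subtraction in Step 4 is done in the same way and needs only the total bound of each bundle. Let $m_P$ be the combined length of the two precomputed lists of $P$, and let $D_P$ be the number of commodities discarded at $P$. There are never more than $m_P+q_P$ loose commodities. Hence the procedure takes

$$O(h+m_P+D_P+q_P\log^2N)$$

time. The first three terms sum to $O(N)$ over all spines. Each spine creates at most one bundle, and this bundle later visits only spines above it, each at most once. Thus $\sum_Pq_P\le\ell\log\ell$, which completes the proof. □

### 3.4 General rooted trees

**Lemma 3.5** *Suppose that $\theta$ bits fit into a word. After $O(2^\theta)$ preprocessing time, the greedy flow of any instance with at most $\theta$ commodities can be computed in time linear in its size.*

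*Proof* Tabulate the lowest and the highest set bit of every nonzero $\theta$-bit word. For each node $v$, keep the set $S_v$ of commodities whose current sink is $v$ as a bit vector, and keep their total bound $\sigma_v$. We prune one leaf edge $e_v$ at a time, from the bottom up.

On a single edge, the greedy flow serves the commodities in increasing order until the capacity runs out. We obtain it as follows. While $\sigma_v>u_{e_v}$, take the largest $k\in S_v$, decrease both $b_k$ and $\sigma_v$ by $\min\{b_k,\sigma_v-u_{e_v}\}$, and discard $k$ if its bound is now zero.

Let $w$ be the parent of $v$. While $S_v$ is nonempty and its smallest member $k$ has source $w$, output $g_k=b_k$, remove $k$, and decrease $\sigma_v$ by $b_k$. Finally replace $S_w$ by $S_w\cup S_v$ and add $\sigma_v$ to $\sigma_w$.

Correctness follows from Lemma 2.3. Every iteration takes constant time. Apart from at most one iteration per node, each of them removes a commodity for good. □

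For arbitrarily many commodities, the bit vectors could be replaced by the meldable priority queues of Mendelson et al. (2006), with finished commodities deleted directly. This would cost doubly logarithmic time per commodity. To reach linear time we apply Lemma 3.5 only to very small branches.

**Theorem 3.1** *For any admissible numbering, the greedy flow (5) on a rooted tree can be computed deterministically in $O(n+K)$ time.*

*Proof* Let $N=n+K$, $\theta_1=\lfloor\log N\rfloor$ and $\theta_2=\lceil\log N\rceil^3$. Let $\mathrm{size}(v)$ be the number of nodes of $T_v$ plus the number of commodities with sink in $T_v$. This quantity always refers to the input instance.

A *round with threshold $\theta$* prunes the branches $B_v$ of the current tree for all highest nonroot nodes $v$ with $\mathrm{size}(v)\le\theta$. The subtrees $T_v$ involved are disjoint, and pruning one of these branches does not change the local instance of another. Each local instance has size at most $\theta+1$, and their total size is $O(N)$. One pass over the tree and one pass over the commodity list construct them all, with their commodities renumbered consecutively in the inherited order. Given the local flows, the pruning itself takes $O(N)$ time.

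After the round, each nonroot leaf $v$ of the current tree has $\mathrm{size}(v)>\theta$. The subtrees of these leaves in the input tree are disjoint, so there are at most $N/\theta$ of them.

First perform a round with threshold $\theta_1$, and solve the local instances by Lemma 3.5. Since $2^{\theta_1}\le N$, this takes $O(N)$ time. At most $N/\theta_1$ leaves remain.

Next perform a round with threshold $\theta_2$, and solve the local instances by Lemma 3.4. Together they have at most $N/\theta_1$ leaves, and each has size at most $\theta_2+1$. The time is

$$O\Big(N+\frac N{\theta_1}\log^3(\theta_2+1)\Big)=O\Big(N+\frac{N(\log\log N)^3}{\log N}\Big)=O(N).$$

At most $N/\theta_2$ leaves remain.

Finally, unless only the root is left, apply Lemma 3.4 to the remaining instance. This takes $O(N+(N/\theta_2)\log^3N)=O(N)$ time. By Lemma 2.3, the three stages together produce the greedy flow of the input. □

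## 4 Computing the multicut in linear time

The optimality of the greedy flow follows from the general theory in Hoffman et al. (1985). We give a direct proof, which also constructs a solution of (4). The selection rule is a top-down form of the one used for (2) by Costa et al. (2003) and Tamir (2008).

**The Multicut Algorithm:**

*Step 1.* In a bottom-up pass, compute for every nonroot node $v$ the flow through $e_v$, which is

$$\sum_{k:\,t_k\in T_v}g_k-\sum_{k:\,s_k\in T_v}g_k.$$

Also compute $\mu(v)=\min\{d(s_k):t_k\in T_v,\ g_k>0\}$, with $\mu(v)=n$ if the set is empty.

*Step 2.* Start with $X=\emptyset$ and visit the nonroot nodes from the top down. At $v$, let $\lambda(v)$ be the depth of the deepest proper ancestor $w$ of $v$ with $e_w\in X$, or $0$ if there is none. Add $e_v$ to $X$ if it is saturated by $g$ and $\mu(v)\ge\lambda(v)$.

*Step 3.* Return $X$ and $Y=\{k:p_k\cap X=\emptyset\}$.

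The value $\lambda(v)$ is obtained from the parent of $v$ in constant time. Moreover, $k\in Y$ if and only if $e_{t_k}\notin X$ and $\lambda(t_k)\le d(s_k)$. So the algorithm takes $O(n+K)$ time once $g$ is known.

**Lemma 4.1** (a) *If $g_k>0$, then $|p_k\cap X|\le1$.* (b) *If $g_k<b_k$, then $|p_k\cap X|\ge1$.*

*Proof* (a) Suppose that $e_w$ and $e_v$ are two edges of $p_k\cap X$, with $e_w$ above $e_v$. Then $\mu(v)\le d(s_k)<d(w)\le\lambda(v)$, so $e_v$ would not have been selected.

(b) Some edge $e_v\in p_k$ is saturated after step $k$. If $e_v\in X$, we are done. Otherwise $\mu(v)<\lambda(v)$. Then there is an edge $e_w\in X$ above $e_v$, and a commodity $j$ with $g_j>0$ whose path contains both $e_v$ and $e_w$. No flow is sent through $e_v$ after step $k$, so $j\le k$. Hence $e_w\in p_k$, trivially if $j=k$ and by Lemma 2.1 if $j<k$. □

**Theorem 4.1** *On a rooted tree with $n$ nodes and $K$ commodities, the integral multiflow problem (1), the multicut problem (2), the bounded multiflow problem (3) and the multicut problem with penalties (4) can all be solved deterministically in $O(n+K)$ time, in the word RAM model of Sect. 1.*

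*Proof* Number the commodities admissibly, compute $g$ by Theorem 3.1, and run the Multicut Algorithm. The vector $g$ is integral and feasible for (3). The incidence vectors of $X$ and $Y$ are feasible for (4).

The edges of $X$ are saturated, so Lemma 4.1(a) gives

$$\sum_{e\in X}u_e=\sum_kg_k\,|p_k\cap X|=\sum_{k\notin Y}g_k.$$

By Lemma 4.1(b), $g_k=b_k$ for all $k\in Y$. The two solutions therefore have the same objective value. On the other hand, any feasible $f$ and $(x,y)$ satisfy

$$\sum_kf_k\le\sum_kf_k\Big(y_k+\sum_{e\in p_k}x_e\Big)\le\sum_kb_ky_k+\sum_eu_ex_e.$$

Hence both solutions are optimal.

For (1) and (2), take $b_k=u_{e_{t_k}}+1$. No feasible flow attains these bounds, so (3) coincides with (1), and $Y=\emptyset$ by Lemma 4.1(b). Thus $X$ is a multicut. Since every multicut is feasible for (4) with $y=0$, the set $X$ is optimal for (2). □

## 5 Related problems

### 5.1 Commodities with profits

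Suppose that a unit of commodity $k$ earns a profit $w_k$, and that we are given an admissible numbering with $w_1\ge\dots\ge w_K\ge w_{K+1}=0$. This covers, for example, nonnegative profits that are a nondecreasing function of the depth of the source. By the proof of Theorem 4.1, applied to the first $\tau$ commodities, $g$ maximizes $f_1+\dots+f_\tau$ under the constraints of (3) for every $\tau$. Since

$$\sum_kw_kf_k=\sum_{\tau=1}^K(w_\tau-w_{\tau+1})(f_1+\dots+f_\tau),$$

it also maximizes the total profit, as in Hoffman et al. (1985). By Theorem 3.1, this problem is solvable in $O(n+K)$ time.

### 5.2 Capacities on the nodes

Suppose that the nodes also have capacities, which apply to all flow that starts at, ends at or passes through them. Replace each node $v$ by an edge $(v',v'')$ with the capacity of $v$. Let the edge entering $v$ end at $v'$, and let the edges leaving $v$ start at $v''$. Route commodity $k$ from $s_k'$ to $t_k''$. The result is a rooted tree with $2n$ nodes. Theorem 4.1 therefore extends to node capacities, and to multicuts that may delete both nodes and edges.

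### 5.3 Open problems

Our algorithm needs word operations and tables in two places: the set union structure of Lemma 3.1 and the bit vectors of Lemma 3.5. We do not know whether linear time can be achieved on a pointer machine.

The algorithm also reads all the commodities before it outputs any flow. It does not provide the on-line data structure, with sublogarithmic path minimum and path subtraction operations, about which Tamir (2008) also asked.

Finally, Lemma 2.1 fails for directed trees that are not rooted. A star with both incoming and outgoing edges already encodes maximum bipartite matching, so a linear time algorithm for all directed trees would give one for that problem. It would be interesting to find intermediate classes of directed trees on which (1) and (2) can be solved in linear time.
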